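# Short proofs of the no-switching rule for Bernoulli bandits with geometric termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry and Viscusi showed that it is optimal to use one machine throughout a Bernoulli two-armed bandit that ends at the first failure. This holds for any prior when there is a single terminal reward, and for independent machines under geometric discounting with a finite or infinite horizon. We give elementary proofs of these results, including their uniqueness clauses. For the infinite horizon, a telescoping sum and Chebyshev's covariance inequality bound the payoff of every strategy by a weighted average of the two single-machine payoffs. That proof uses no dynamic programming, posterior distributions or allocation indices.

*Keywords:* two-armed bandit; stay-on-a-winner; success run; covariance inequality.

## 1. Introduction

In a Bernoulli two-armed bandit, a decision maker chooses repeatedly between two machines with unknown success probabilities. For independent machines, Berry [1] proved a stay-on-a-winner rule over a finite horizon, and Gittins [6] describes the index solution under infinite-horizon geometric discounting.

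Berry and Viscusi [3] studied the version in which the first failure ends the process. Their main result is that, in three settings, it is optimal never to switch. Berry and Fristedt [2] extended this conclusion, for independent machines, to what they call superregular discount sequences. Keinan and Ben-Porat [7] study a model with dependent machines, in which switching can pay.

This note reproves the three theorems of [3], keeping their numbering. Section 3 treats terminal rewards, where the inequality of arithmetic and geometric means replaces a second-derivative calculation.

Section 4 treats independent machines with geometric discounting. The infinite-horizon proof in [3] invokes the fundamental theorem of gambling of Dubins and Savage [5]. It checks the hypothesis of that theorem in four cases, using a recursion for posterior payoffs, their monotonicity, and Jensen's inequality. Our proof consists of one identity and one covariance inequality, and the equality case identifies every optimal strategy. The finite-horizon theorem is stated in [3] without proof, with the suggestion that the same method applies. We prove it by a short induction, whose key step compares both machines with a single known one.

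The infinite-horizon proof measures what a machine earns against the probability that it ends the process. This idea comes from index theory; see Weber [11], Sonin [10] and, closest to our setting, Cowan, Katehakis and Ross [4]. By fixing the success probabilities first, we avoid the stopping times and index comparisons of that theory. The covariance step is a form of the "new worse than used in expectation" property of mixed geometric lifetimes; for this notion see Marshall and Proschan [8]. The known machine in the finite-horizon proof is a certainty equivalent, as in Pratt [9]. No result from these works is assumed. Our description of [2] rests on its abstract, so we cannot rule out overlap with the proofs given there.

## 2. Statement of the problem

Machines 1 and 2 have success probabilities $p_1,p_2\in[0,1]$, with joint prior $F$ and marginals $F_1,F_2$. Given $(p_1,p_2)$, all trials are independent. The decision maker receives $\alpha_k\ge0$ if the first $k$ trials all succeed. The horizon $n$ is the last stage with $\alpha_k>0$, or $\infty$ if there is no last such stage.

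Only choices made after an unbroken run of successes matter. A strategy is therefore a sequence $s=(s_1,s_2,\dots)$ of 1's and 2's, of length $n$. Its expected payoff is
$$
U(s)=E\sum_{k=1}^{n}\alpha_k\,p_{s_1}\cdots p_{s_k}. \tag{2.1}
$$
A randomized strategy is a mixture of sequences, and it is optimal exactly when it almost surely selects an optimal sequence. So it suffices to consider sequences.

We say that $s$ *switches* if it is not constant. Let $V_i$ be the payoff from using only Machine $i$, and put $V=\max\{V_1,V_2\}$.

In the proofs we may assume that $Ep_1>0$ and $Ep_2>0$. If exactly one mean is zero, using that machine merely cuts off positive payoff, so the only optimal strategy is to use the other one throughout. If both means are zero, all payoffs vanish, and the prior falls under the exception in each uniqueness clause below.

## 3. Terminal rewards case

**Theorem 3.1.** *Let $\alpha_n=1$ and $\alpha_k=0$ for $k\ne n$, and let $F$ be arbitrary. It is optimal to use throughout a machine that maximizes $V_i=Ep_i^n$. If $P(p_1=p_2)<1$, no optimal strategy switches.*

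**Proof.** Suppose $s$ uses Machine 1 exactly $k$ times. By the inequality of arithmetic and geometric means,
$$
p_1^k\,p_2^{n-k}\le \frac kn\,p_1^n+\frac{n-k}{n}\,p_2^n .
$$
Taking expectations gives $U(s)\le V$. If $0<k<n$, the displayed inequality is strict wherever $p_1\ne p_2$, which gives the second assertion. ∎

## 4. Geometric discounting case

We use Chebyshev's covariance inequality. If $g$ and $h$ are bounded functions on $[0,1]$, with $g$ strictly increasing and $h$ nonincreasing, then any random variable $p$ in $[0,1]$ satisfies
$$
E[g(p)h(p)]\le Eg(p)\,Eh(p). \tag{4.1}
$$
The inequality is strict if $h$ is strictly decreasing and $p$ is not almost surely constant. Both statements follow by taking the expectation of $(g(p)-g(p'))(h(p)-h(p'))\le0$, where $p'$ is an independent copy of $p$.

**Theorem 4.1.** *Let $\alpha_k=\alpha^{k-1}$ for all $k\ge1$, where $0<\alpha<1$, and let $p_1,p_2$ be independent. It is optimal to use throughout a machine that maximizes $V_i$. No optimal strategy switches unless $V_1=V_2$ and at least one of $F_1,F_2$ is a one-point distribution.*

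**Proof.** Put $g(x)=x/(1-\alpha x)$, so that $V_i=Eg(p_i)$. Fix a strategy $s$. Let $w_0=1$ and $w_k=\alpha^kp_{s_1}\cdots p_{s_k}$, and define
$$
D_i=\sum_{k:\,s_k=i}(w_{k-1}-w_k)=(1-\alpha p_i)\sum_{k:\,s_k=i}w_{k-1}\ \ge 0 .
$$
Since $w_k\to0$, telescoping gives $D_1+D_2=1$. The $k$th term of the sum in (2.1) is $w_{k-1}p_{s_k}$, so
$$
U(s)=E[g(p_1)D_1]+E[g(p_2)D_2].
$$
For fixed $p_2$, every term $(1-\alpha p_2)w_{k-1}$ of $D_2$ is nondecreasing in $p_1$. Hence $D_1=1-D_2$ is nonincreasing in $p_1$. Likewise $D_2$ is nonincreasing in $p_2$. By independence, we may apply (4.1) to each $p_i$ with the other held fixed, and obtain
$$
U(s)\le V_1\,ED_1+V_2\,ED_2\le V. \tag{4.2}
$$
This proves the first assertion.

Now suppose $s$ is optimal and switches, say for the first time after $t\ge1$ uses of Machine 1. Then $D_1$ contains the term $1-\alpha p_1$, and $D_2$ contains the term $(1-\alpha p_2)(\alpha p_1)^t$. Both weights in (4.2) are therefore positive, so $V_1=V_2$. The latter term also makes $D_1=1-D_2$ strictly decreasing in $p_1$, so equality in (4.2) forces $F_1$ to be a one-point distribution. ∎

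**Remark.** If discounting is viewed as an additional chance $1-\alpha$ of failure at each trial, then $D_i$ is the probability, given $(p_1,p_2)$, that the process ends on Machine $i$.

When both means are positive, the proof also shows that *$s$ is optimal if and only if it uses only machines with $V_i=V$ and switches away only from machines with one-point priors.* Indeed, $ED_i>0$ exactly when $s$ uses Machine $i$. If $s$ never leaves Machine 1, then $D_2$, and hence $D_1$, does not depend on $p_1$. If it does leave Machine 1, then $D_1$ is strictly decreasing in $p_1$ whenever $p_2>0$. The same holds with the machines exchanged, and this determines when equality holds in (4.2).

**Example 4.1.** As in [3], let $p_1$ be uniform on $(0,1)$ and let $p_2=2/3$. The two machines tie at a discount factor of about $0.8834$. At that value, the optimal strategies are exactly those that use Machine 2 for $t$ stages, $0\le t\le\infty$, and Machine 1 afterwards.

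We turn to a finite horizon, where $\alpha\ge1$ is also allowed.

**Theorem 4.2.** *Let $\alpha_k=\alpha^{k-1}$ for $k\le n$ and $\alpha_k=0$ for $k>n$, where $\alpha>0$ and $1\le n<\infty$. Let $p_1,p_2$ be independent. It is optimal to use throughout a machine that maximizes $V_i$. No optimal strategy switches unless $F_1$ and $F_2$ are the same one-point distribution.*

**Proof.** It suffices to prove the last assertion. An optimal sequence exists because there are finitely many sequences, and in the exceptional case they all have the same payoff. We use induction on $n$, for all pairs of priors at once. For $n=1$ no strategy switches.

Let $n\ge2$, and suppose an optimal strategy $s$ switches, say with $s_1=1$. After the first success the machines are still independent, with priors $x\,dF_1(x)/Ep_1$ and $F_2$. The continuation $(s_2,\dots,s_n)$ is optimal for these priors and horizon $n-1$. If it is constant, it is $(2,\dots,2)$. If not, the induction hypothesis shows that all continuations have the same payoff. In either case $(1,2,\dots,2)$ is optimal.

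Write $S_t(x)=\sum_{k=1}^t\alpha^{k-1}x^k$, so that $V_i=ES_n(p_i)$, and choose $c>0$ with $S_n(c)=V$. We claim that, unless $p_i=c$ almost surely,
$$
ES_t(p_i)<S_t(c)\qquad(1\le t<n). \tag{4.3}
$$
Suppose instead that $ES_t(p_i)\ge S_t(c)$. Then $Ep_i^k\ge c^k$ for some $k\le t$. For every $l>t$, Jensen's inequality gives
$$
Ep_i^l\ge (Ep_i^k)^{l/k}\ge c^l ,
$$
and at least one of these inequalities is strict unless $p_i=c$ almost surely. Adding the terms $t<l\le n$, with weights $\alpha^{l-1}$, yields $V_i>S_n(c)=V$. This is impossible, so the claim holds.

Applying (4.3) with $t=1$ and $t=n-1$ gives
$$
U(1,2,\dots,2)=Ep_1\,\bigl(1+\alpha ES_{n-1}(p_2)\bigr)\le c\,\bigl(1+\alpha S_{n-1}(c)\bigr)=V,
$$
with equality only if $p_1=p_2=c$ almost surely. Since this strategy is optimal, equality holds. ∎

## 5. Conclusions

With a terminal reward, or with independent machines and infinite-horizon geometric discounting, no strategy earns more than a weighted average of the single-machine payoffs. In the first case the weights are the fractions of stages assigned to the machines. In the second they are the probabilities of ending on each machine. For independent machines and a finite geometric horizon, the problem reduces to one immediate switch, whose payoff is bounded by that of a known machine worth $V$.

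The optimality assertions extend by the same arguments to any finite number of machines, assumed mutually independent in Section 4. In Theorem 3.1 the inequality of means has more terms. In Theorem 4.1, $D_i=1-\sum_{j\ne i}D_j$ is still nonincreasing in $p_i$. In Theorem 4.2, induction gives an optimal strategy of the form $(i,j,\dots,j)$, which is either constant or has payoff at most $V$ by (4.3).
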